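# Gibbs Phenomenon in Wavelet-based Neural Networks: Single Networks versus Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dechevsky and Tangrand introduced *wavelet-based neural networks* (WBNNs) with a threshold activation tuned to the Besov regularity of the target. We determine how far such a network overshoots at a jump, and how many networks must be averaged to control the overshoot.

In Theorem 1 (Section 2) we show that, at the exact regularity of a jump, the overshoot is either bounded or governed by a Brownian motion. In the second case it has order $\sqrt J$ at a random location and order $J$ at the worst one, where $J$ is the wavelet depth. Theorem 2 (Section 3) shows that the second case occurs for every compactly supported Hölder orthonormal wavelet and almost every nontrivial threshold, and that non-threshold activation does not avoid it. Theorem 3 (Section 4) treats underestimated regularity; in particular, the Gibbs constant of the $L_p$-greedy algorithm has order $p$ as $p\to\infty$. Theorem 4 (Section 5), the main result, concerns wavelets of bounded variation. It shows that the best average of $M$ shifted networks has worst-case amplitude of exact order $1+J/M$. For sample size $N=2^J$, a bounded overshoot therefore requires a swarm of order $\log N$. That size suffices with suitable shifts, whereas the customary shifts require order $N$. Section 6 contains examples, Section 7 the proofs, and Section 8 concluding remarks.

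## 1 Introduction

Two questions are answered in this paper. How large is the Gibbs phenomenon in a WBNN which is given the correct regularity of a jump? How large must a swarm of shifted WBNNs be to keep it bounded?

For *linear* wavelet expansions the Gibbs phenomenon is well understood through the work of Kelly [K–1996], Shim and Volkmer [SV–1996] and Han [H–2019]. There the overshoot is bounded, and the issue is whether it is positive. It also remains bounded under hard thresholding in the $L_2$ normalization, whose pointwise behaviour was studied by Tao [T–1996].

Coifman and Donoho [CD–1995] observed that thresholding produces "pseudo-Gibbs" oscillations which depend on the position of the jump. They proposed averaging over shifts, or *cycle spinning*, as a remedy. The behaviour of the noise coefficients under cycle spinning with $M$ shifts is analysed in [HM–2014]. We know of no earlier limit law for the overshoot of a thresholded expansion, and of no lower bound for the number of shifts.

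Let $\varphi,\psi$ be the scaling function and wavelet of a real orthonormal multiresolution analysis $(V_j)$. Throughout, both are compactly supported and Hölder continuous with exponent $r\in(0,1]$. This covers all Daubechies wavelets other than Haar [D–1992]. Let $\alpha_{0k},\beta_{jk}$ be the coefficients of $f$. The single-layer WBNN with wavelet depth $J$, regularity parameter $\tau$ and activation function $\eta$ computes

$$
\mathcal N_Jf=\sum_k\alpha_{0k}\varphi_{0k}+\sum_{j=0}^{J-1}\sum_k2^{-j(\tau+\frac12)}\,\eta\big(2^{j(\tau+\frac12)}\beta_{jk}\big)\,\psi_{jk}. \tag{1}
$$

The *decreasing rearrangement activation* of [DT–2022, (35)] is the case

$$\eta(u)=\eta_\delta(u):=u\,\mathbf 1_{\{|u|\ge\delta\}},\qquad \delta>0,$$

with $\tau=s-1/p$ for a target in $B^s_{pq}$. We call $\eta$ *admissible* if it is one of the $\eta_\delta$, or is odd and Lipschitz with $|\eta(u)|\le|u|$.

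A piecewise smooth function with a jump has exact regularity $B^{1/p}_{p\infty}$, so the prescribed parameter is $\tau=0$ for every $p$. On graphical evidence, [DT–2022, Section 6, item 16] concludes that a notable Gibbs phenomenon appears only at very high compression, and attributes it to the coarsest levels. Our results concern this high-compression regime. They show that at $\tau=0$ all levels contribute equally, and that their contributions accumulate.

The basic target is the unit step $H_\xi=\mathbf 1_{[\xi,\infty)}$. After division by $A$, a step of height $A$ is equivalent to a unit step with activation $\eta^A(u)=\eta(Au)/A$. For $\eta_\delta$ this replaces $\delta$ by $\delta/A$.

Write $e(t)=\exp(2\pi\mathrm it)$, and $\hat v(m)=\int_0^1v(t)e(-mt)\,dt$ for 1-periodic $v$. Put

$$
\Psi(t)=\int_t^\infty\psi,\qquad g_\eta(t)=\sum_k\eta\big(\Psi(t-k)\big)\psi(t-k),\qquad
\sigma(\eta)^2=\sum_{m\text{ odd}}\Big|\sum_{i\ge0}\hat g_\eta(2^im)\Big|^2. \tag{2}
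$$

We shall reduce the output near the jump to the sums $\sum_jg_\eta(2^j\xi)$. The limit theory of such sums is classical; see Kac [K–1946] and Gordin [G–1969]. The main work lies in proving that they do not cancel, either across levels or across the members of a swarm.

## 2 The overshoot at exact Besov regularity

Define the overshoot by $\Gamma_J(\xi)=\sup_x\mathcal N_JH_\xi(x)-1$.

**Theorem 1.** *Let $\tau=0$, let $\eta$ be admissible and let $\sigma=\sigma(\eta)$. If $\sigma=0$, then $\mathcal N_JH_\xi(x)$ is bounded uniformly in $J$, in $x$, and in $\xi$ outside a countable set. If $\sigma>0$, then the following hold as $J\to\infty$.*

(i) *For $\xi$ uniformly distributed on $[0,1]$, the processes*
$$s\longmapsto\frac{\mathcal N_JH_\xi(\xi+2^{-sJ})}{\sigma\sqrt J},\qquad 0\le s\le1,$$
*converge in law in $C[0,1]$ to standard Brownian motion. Moreover, $\Gamma_J/(\sigma\sqrt J)$ converges in law to $|Z|$, with $Z$ standard normal.*

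(ii) *For almost every $\xi$,*
$$\limsup_{J\to\infty}\frac{\Gamma_J(\xi)}{\sqrt{2J\log\log J}}=\sigma .$$

(iii) $\sup_\xi\Gamma_J(\xi)\asymp J$.

Thus the output looks like a Brownian path when plotted against the logarithm of the distance to the jump.

The effect is local. Call $\delta>0$ *regular* if $\psi\neq0$ wherever $|\Psi|=\delta$. By Sard's theorem almost every $\delta$ is regular.

**Corollary 1.** *Let $\tau=0$ and $\eta=\eta_\delta$, with $\delta$ regular and $\sigma(\eta_\delta)>0$. Let $f$ be bounded and measurable, with $f-H_0$ Hölder continuous near $0$. Then, for sufficiently small $a>0$, the limit laws for $\Gamma_J$ in (i) and (ii) also hold for $\sup_{|x-\xi|\le a}\mathcal N_J[f(\cdot-\xi)](x)$.*

## 3 Threshold and non-threshold activation

For linear $\eta$ the levels telescope, and $\sigma=0$. The next theorem shows that this cancellation is essentially confined to the linear case.

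**Theorem 2.**

(i) *If $|\Psi(t_0)|=\delta$ and $\psi(t_0)\ne0$ at some irrational $t_0$, then $\sigma(\eta_\delta)>0$. The thresholds with $\sigma(\eta_\delta)>0$ form an open subset of full measure in $(0,\|\Psi\|_\infty)$.*

(ii) *Let $\eta$ be admissible and Lipschitz, and let $\eta(u)/u$ have a limit as $u\to0$ or as $u\to\infty$. Unless $\eta$ is linear, $\sigma(\eta^A)>0$ for a nonempty open set of jump heights $A>0$.*

Part (ii) includes soft thresholding, and non-threshold activations such as $\tanh u$ and $u^3/(1+u^2)$.

## 4 Underestimated regularity

Let $\tau<0$ and $\eta=\eta_\delta$. Only finitely many levels of a step are then active, so we may take $J=\infty$. Define the *Gibbs constant*

$$G(\tau,\xi)=\limsup_{\delta\to0}\,\sup_x\big(\mathcal N_\infty H_\xi(x)-1\big).$$

**Theorem 3.** *There are $c,C,\tau_0>0$, depending only on the wavelet, such that for $-\tau_0<\tau<0$,*

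$$G(\tau,\xi)\le C/|\tau|\quad\text{for every }\xi,\qquad G(\tau,\xi)\ge c/|\tau|\quad\text{for almost every }\xi .$$

For $\tau=-1/p$ the activation retains the terms of largest $L_p$ norm. This is the greedy algorithm, which is near-best in $L_p$ for $1<p<\infty$ [T–1998]. By Theorem 3 its Gibbs constant has exact order $p$ as $p\to\infty$.

## 5 Best swarms of shifted networks

Let $\tau=0$ and $\eta=\eta_\delta$. The members of a swarm in [DT–2022] differ in $\tau$. Here they all use the correct $\tau$ and differ in the origin of the dyadic grid.

A *swarm of size $M$* is a probability measure $\mu$ with weights $\mu_i$ at real points $s_i$, $0\le i<M$. Its output and its worst-case amplitude are

$$
\mathcal N_J^\mu f(x)=\sum_i\mu_i\,\mathcal N_J[f(\cdot+s_i)](x-s_i),\qquad
\Omega_J(\mu)=\sup_{\delta,\,\xi,\,x}|\mathcal N_J^\mu H_\xi(x)| .
$$

The supremum over $\delta$ amounts to allowing every jump height at a fixed threshold. Note that $\Omega_J(\mu)\ge1$, since the output equals $1$ for large $x$.

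**Theorem 4.** *Assume in addition that $\psi$ has bounded variation. There are $c,C>0$, depending only on the wavelet, such that the following hold for all $J,M\ge1$.*

(i) *Every swarm of size $M$ satisfies $\Omega_J(\mu)\ge c\,(1+J/M)$.*

(ii) *If $M$ is odd, $\mu_i=1/M$ and $|s_i-i/M|\le2^{-J}$, then $\Omega_J(\mu)\le C\,(1+J/M)$.*

(iii) *Let $M\le2^J$. If $s_i=i2^{-J}$, or if $M$ is a power of two and $s_i=i/M$, then $\Omega_J(\mu)\ge c\log_2(2^J/M)$.*

The additional assumption holds for $C^1$ wavelets, and hence for Daubechies wavelets with at least three vanishing moments. In (i) the shifts and weights may depend on $J$. In (ii) the shifts may be rounded to the sample grid.

With $N=2^J$, the least swarm size giving a bounded overshoot is therefore of order $\log N$. Consecutive sample shifts and dyadic shifts need a size of order $N$.

## 6 Model examples

*Example 1. The four-tap Daubechies wavelet.* Let $\varphi(t)=\sum c_k\varphi(2t-k)$ and $\psi(t)=\sum(-1)^kc_{3-k}\varphi(2t-k)$, where

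$$4(c_0,c_1,c_2,c_3)=(1+\sqrt3,\ 3+\sqrt3,\ 3-\sqrt3,\ 1-\sqrt3).$$

These equations and their integrated forms give the following values.

| $t$ | $\varphi(t)$ | $\int_t^\infty\varphi$ | $\psi(t)$ | $\Psi(t)$ |
|---|---|---|---|---|
| $1$ | $\frac{1+\sqrt3}2$ | $\frac{7-3\sqrt3}{12}$ | $\frac{1-\sqrt3}2$ | $\frac{1+\sqrt3}{12}$ |
| $2$ | $\frac{1-\sqrt3}2$ | $\frac{5-3\sqrt3}{12}$ | $-\frac{1+\sqrt3}2$ | $\frac{1-\sqrt3}{12}$ |

For the step $H_0$, each level has two nonzero terms. At $x=0$ they contribute $\Psi(1)\psi(1)=-\frac1{12}$ and $\Psi(2)\psi(2)=\frac1{12}$. If $\tau=0$ and $\frac{\sqrt3-1}{12}<\delta\le\frac{\sqrt3+1}{12}$, only the first is retained, so

$$\mathcal N_JH_0(0)=\frac{3-\sqrt3}6-\frac J{12}.$$

At $J=10$ this is already an undershoot of about 62% of the jump.

*Example 2. The sinusoidal density.* The function $\frac12|\sin x|\,\mathbf 1_{[-2\pi/3,\pi/3]}(x)$ of [DT–2022, Example 4] has two jumps of height $\sqrt3/4$. Take $\tau=0$. By Corollary 1 and Theorem 2, for almost every $\delta<\frac{\sqrt3}4\|\Psi\|_\infty$ and almost every translate of this density, the learned functions are unbounded as $J\to\infty$.

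The integrated squared error does not detect this behaviour. Summing the squares of the discarded coefficients gives $\|H_\xi-\mathcal N_JH_\xi\|_2^2\le C(\delta^2+2^{-J})$.

## 7 Proofs

Constants depend only on the wavelet and, for a Lipschitz activation, on that activation. We abbreviate $g_{\eta_\delta}$ to $g_\delta$. For 1-periodic $v$, norms and variation are taken over one period, and we put

$$
S_nv(t)=\sum_{j<n}v(2^jt),\qquad \mathcal Lv(t)=\frac{v(\frac t2)+v(\frac{t+1}2)}2,\qquad Qv(t)=\frac{v(t)-v(t+\frac12)}2,
$$

$$\omega(v,\lambda)=\int_0^1\operatorname{osc}\big(v,[t-\lambda,t+\lambda]\big)\,dt .$$

Both $\mathcal L$ and $Q$ are contractions of $L_1$. We have $\widehat{\mathcal Lv}(m)=\hat v(2m)$, and $Q$ retains the odd frequencies. Comparing each node with its cell shows that if $|t_i-t-i/M|\le\lambda$ modulo $1$ for $0\le i<M$, then

$$\Big|\frac1M\sum_iv(t_i)-\int_0^1v\Big|\le\omega\Big(v,\frac1M+\lambda\Big). \tag{3}$$

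**Lemma 1.** *Let $\eta^{(j)}(u)=2^{-j\tau}\eta(2^{j\tau}u)$, and let $n$ be the number of levels $j<J$ with $2^j|x-\xi|\le1$. Then*

$$\Big|\mathcal N_JH_\xi(x)-\sum_{j<n}g_{\eta^{(j)}}(2^j\xi)\Big|\le C .$$

*Proof.* The first sum in (1) is bounded. Since $\beta_{jk}=2^{-j/2}\Psi(2^j\xi-k)$, level $j$ contributes

$$\sum_k\eta^{(j)}\big(\Psi(2^j\xi-k)\big)\psi(2^jx-k).$$

This is uniformly bounded, and it vanishes once $2^j|x-\xi|$ exceeds the diameter of $\operatorname{supp}\psi$. So the levels $j\ge n$ contribute $O(1)$. For $j<n$, replacing $x$ by $\xi$ costs at most $C(2^j|x-\xi|)^r$, and these errors have a bounded sum. ∎

For the identity activation, $S_ng_{\rm id}(\xi)$ is the difference at $\xi$ of the projections of $H_\xi$ onto $V_n$ and $V_0$. Hence

$$|S_ng_{\rm id}|\le C. \tag{4}$$

**Lemma 2.** *Let $\eta$ be admissible, $g=g_\eta$ and $\gamma=r/(1+r)$.*

(a) *We have $\int_0^1g=0$ and $\omega(g,\lambda)\le C\lambda^\gamma$, uniformly in the threshold.*

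(b) *The series $h=\sum_{n\ge1}\mathcal L^ng$ converges uniformly. The function $K=K_\eta:=g+h-h(2\,\cdot)$ satisfies*

$$\mathcal LK=0,\quad K=Q\sum_{n\ge0}\mathcal L^ng,\quad \|K\|_2=\sigma(\eta),\quad |S_ng-S_nK|\le C,\quad \omega(K,\lambda)\le C\lambda^\gamma .$$

(c) *The functions $g_\delta$ and $K_\delta:=K_{\eta_\delta}$ depend continuously on $\delta>0$ in $L_1$. If $\psi$ has bounded variation, their variations are bounded uniformly in $\delta$, and one may take $\gamma=1$ for them.*

*Proof.* (a) Since $\Psi$ is $C^1$ and compactly supported, substitution gives

$$\int_0^1g=-\int_{\mathbb R}\eta(\Psi)\Psi'=0 .$$

For Lipschitz $\eta$ the function $g$ is $r$-Hölder, so consider $F=\eta_\delta(\Psi)\psi$ and $\lambda,y\le1$. On an interval of length $2\lambda$, the oscillation of $F$ is at most $C(\lambda^r+y)$, unless the interval contains a point where $|\Psi|=\delta$ and $|\psi|\ge y$. Within distance $cy^{1/r}$ of such a point $\Psi$ is strictly monotone, so there are at most $Cy^{-1/r}$ such points. Thus

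$$\omega(g,\lambda)\le C(\lambda^r+y+\lambda y^{-1/r}).$$

Take $y=\lambda^\gamma$.

(b) This is Gordin's decomposition. By (3), $\sup|\mathcal L^ng|\le C2^{-n\gamma}$, so $h$ is well defined and bounded. Next, $\mathcal LK=\mathcal Lg+\mathcal Lh-h=0$, whence $K=QK=Q(g+h)$. Parseval's identity gives $\|K\|_2=\sigma(\eta)$. Also $S_ng-S_nK=h(2^n\cdot)-h$. The last estimate follows from $\omega(\mathcal Lv,\lambda)\le\omega(v,\lambda/2)$.

(c) As $\delta'\to\delta$, we have $\eta_{\delta'}(\Psi)\psi\to F$ except at the countably many points where $|\Psi|=\delta$ and $\psi\ne0$. Dominated convergence and the uniform decay of $\mathcal L^ng_\delta$ give continuity.

Let $W=\Psi\psi$. Then $F=\sum W\mathbf 1_{[a,b]}$, summed over the components $(a,b)$ of $\{|\Psi|>\delta\}$. By Rolle's theorem $W$ vanishes somewhere in each component, so $|W(a)|+|W(b)|\le\operatorname{Var}_{[a,b]}W$. Hence $\operatorname{Var}F\le2\operatorname{Var}W$. It remains to use $\operatorname{Var}\mathcal Lv\le\frac12\operatorname{Var}v$ and $\omega(v,\lambda)\le2\lambda\operatorname{Var}v$. ∎

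The next lemma bounds a supremum from below by a sum over levels. The idea of following local extrema through successive scales is borrowed from Schmidt's work on irregularities of distribution [S–1972].

**Lemma 3.** *Let $v_0,\dots,v_{J-1}$ be bounded 1-periodic Borel functions of mean zero, with $\omega(v_j,\lambda)\le V\lambda^\gamma$. Put*

$$S=\sum_{j<J}v_j(2^j\cdot),\qquad d_j=Q\sum_{i=0}^j\mathcal L^iv_{j-i}.$$

*For every $E\subset\{0,\dots,J-1\}$, $0<\ell\le1$ and $b\in\mathbb N$,*

$$\sum_{j\in E}\|d_j(\cdot+\ell)-d_j\|_1\le2(b+1)\operatorname{ess\,sup}S+C_\gamma V|E|\,(2^{-b}\ell)^\gamma .$$

*Proof.* Let $U_\lambda(t)$ be the essential supremum of $S$ on $(t-\lambda,t+\lambda)$, and let $u(\lambda)=\int_0^1U_\lambda$. Then $u$ is nondecreasing and $0\le u\le\operatorname{ess\,sup}S$. For $y>0$, both $U_\lambda$ and $U_\lambda(\cdot+y)$ are at most $U_{\lambda+y}$. Therefore

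$$\|U_\lambda(\cdot+y)-U_\lambda\|_1\le2\big(u(\lambda+y)-u(\lambda)\big). \tag{5}$$

Fix $j$ and write $S=S'+S''$, where $S'$ contains the levels $i\le j$. The function $S''$ has period $2^{-j-1}$, and so does its local essential supremum $U''_\lambda$. Moreover,

$$\|U_\lambda-S'-U_\lambda''\|_1\le\omega(S',\lambda)\le\sum_{i\le j}V(2^i\lambda)^\gamma\le C_\gamma V(2^j\lambda)^\gamma .$$

The contraction $Q\mathcal L^j$ annihilates $U''_\lambda$, maps $S'$ to $d_j$, and turns translation by $y$ into translation by $2^jy$. Applying it in (5), with $y=2^{-j}\ell$ and $\lambda=2^{-b}y$, gives

$$\|d_j(\cdot+\ell)-d_j\|_1\le2\big(u(2^{1-j}\ell)-u(2^{-j-b}\ell)\big)+2C_\gamma V(2^{-b}\ell)^\gamma .$$

On summing over $j\in E$, each dyadic increment of $u$ is counted at most $b+1$ times. ∎

**Proof of Theorem 1.** As $x$ varies in Lemma 1, every $n\in\{0,\dots,J\}$ occurs. Hence Lemmas 1 and 2 give, with uniform errors,

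$$\mathcal N_JH_\xi(\xi+2^{-sJ})=S_{\lfloor sJ\rfloor}K(\xi)+O(1),\qquad \Gamma_J(\xi)=\max_{n\le J}S_nK(\xi)+O(1). \tag{6}$$

The functions $g$ and $K$ have at most countably many discontinuities. If $\sigma=0$, then $K$ vanishes outside a countable set, and boundedness follows from the same lemmas.

Let $\sigma>0$. Since $\mathcal LK=0$, the variable $X_j=K(2^j\xi)$ has conditional mean zero given $2^{j+1}\xi\bmod1$. Thus $(X_j)$ is a bounded stationary ergodic sequence of reverse martingale differences.

The normalized partial sums of a stationary ergodic square-integrable martingale difference sequence converge in law to Brownian motion [B–1968, Theorem 23.1]. Apply this to the time reversal of the two-sided stationary extension of $(X_j)$. Since $B(1)-B(1-s)$ is a Brownian motion whenever $B$ is, the same limit holds in the original order. Now (6) and the reflection principle give (i).

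By [CM–2015, Corollary 2.5], the partial sums of $(X_j)$ can be coupled with those of independent $N(0,\sigma^2)$ variables, with error $o(\sqrt{n\log\log n})$ almost surely. This gives (ii).

The upper bound in (iii) is immediate. For the lower bound, use Lemma 3 with $v_j=d_j=K$ and $\ell=\frac12$:

$$2J\|K\|_1\le2(b+1)\sup S_JK+CJ2^{-b\gamma}.$$

Fix $b$ so large that the last term is at most $J\|K\|_1$. ∎

**Proof of Corollary 1.** Let $\kappa$ be the Hölder exponent of $f-H_0$. For small $a$, consider the wavelets whose supports meet $[\xi-a,\xi+a]$. Their normalized coefficients $2^{j/2}\beta_{jk}$ for $f(\cdot-\xi)$ equal $\Psi(2^j\xi-k)+O(2^{-j\kappa})$.

Since $\delta$ is regular, the set where $\big||\Psi|-\delta\big|\le C2^{-j\kappa}$ has measure $O(2^{-j\kappa})$ for large $j$. By the Borel–Cantelli lemma, for almost every $\xi$ the two targets activate the same neurons among these at all but finitely many levels. Their outputs on $[\xi-a,\xi+a]$ therefore differ by at most a finite quantity depending on $\xi$ but not on $J$. Restricting $x$ to this interval changes the maximum in (6) by $O(1)$. ∎

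**Proof of Theorem 2.** (i) Write $[v](t)=v(t+)-v(t-)$. The function $\eta_\delta(\Psi)\psi$ equals $-|\Psi|\,|\Psi|'$ where $|\Psi|\ge\delta$, and vanishes elsewhere. It is continuous except where $|\Psi|=\delta$ and $\psi\neq0$. At such a point its jump is $-\delta|\psi|$, *whichever way $|\Psi|$ crosses the threshold*.

Consequently $g=g_\delta$ and $h$ have one-sided limits everywhere, with $[g]\le0$ and $[h]\le0$. Thus

$$\sum_{j<n}[K](2^jt_0)=\sum_{j<n}[g](2^jt_0)+[h](t_0)-[h](2^nt_0)\le-\delta|\psi(t_0)|-[h](2^nt_0).$$

The points $2^nt_0$ are distinct modulo $1$. A function on the circle with one-sided limits has only finitely many jumps above any given size, so $[h](2^nt_0)\to0$. Hence $K$ has a nonzero jump, and $\sigma=\|K\|_2>0$.

The hypothesis holds for every regular $\delta\in(0,\|\Psi\|_\infty)$ outside the countable set $|\Psi|(\mathbb Q)$. Openness follows from Lemma 2(c).

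(ii) Choose $\delta$ with $K_\delta\ne0$, and put

$$\zeta=\frac1s\int_\delta^{\delta+s}\eta_\varepsilon\,d\varepsilon . \tag{7}$$

This activation is admissible and Lipschitz. By Lemma 2(c), $\sigma(\zeta)>0$ for small $s>0$.

There are $n$ and $t\in(2^n-1)^{-1}\mathbb Z$ with $S_ng_\zeta(t)\ne0$. Otherwise, since every point lies within $2^{1-n}$ of such a $t$, Hölder continuity would bound $S_ng_\zeta$ uniformly. That contradicts $\|S_nK_\zeta\|_2^2=n\sigma(\zeta)^2$.

Fix this periodic point $t$. Let $u_i$ be the finitely many distinct positive values of $|\Psi(2^jt-k)|$ with $j<n$ and $k\in\mathbb Z$. For every odd function $\vartheta$,

$$S_ng_\vartheta(t)=\sum_iw_i\,\frac{\vartheta(u_i)}{u_i},$$

with weights $w_i$ independent of $\vartheta$. They do not all vanish, by the choice of $t$. Applying (4) along repetitions of the orbit gives $\sum w_i=0$.

Suppose that $\sigma(\eta^A)=0$ for all $A>0$. The continuous functions $K_{\eta^A}$ then vanish, so $S_ng_{\eta^A}(t)=0$. Let $a$ be the assumed limit of $\eta(u)/u$, and put $F(y)=\exp(-y)\,\eta(\exp y)-a$. Then $F$ is bounded and continuous, tends to zero at one end of the line, and satisfies

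$$\sum_iw_iF(y+\log u_i)=0\qquad(y\in\mathbb R).$$

Its Fourier transform is therefore supported in the real zero set of a nonzero exponential polynomial, which is discrete.

Convolve $F$ with any Schwartz function of compact spectrum. The result is bounded and has finite spectrum, so it is a finite linear combination of characters. It tends to zero at one end, so it vanishes. Hence $F=0$ and $\eta$ is linear. Openness follows from the $L_1$-continuity of $A\mapsto K_{\eta^A}$. ∎

**Proof of Theorem 3.** In Lemma 1, level $j$ has threshold $\delta_j=\delta2^{j|\tau|}$, and it is inactive when $\delta_j>\|\Psi\|_\infty$. Since $|g_\varepsilon-g_{\rm id}|\le C\varepsilon$, estimate (4) bounds the output by

$$C+C\sum_{\delta_j\le\|\Psi\|_\infty}\delta_j\le C\,(1+1/|\tau|).$$

For the lower bound take $\delta=|\tau|2^{-n|\tau|}$, with $n\to\infty$. Then $\sum_{j<n}\delta_j\le1/\log2$, so the first $n$ levels contribute $O(1)$. With $\varepsilon_j=|\tau|2^{j|\tau|}$ we obtain

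$$\mathcal N_\infty H_\xi(\xi)=S(2^n\xi)+O(1),\qquad S=\sum_{j\ge0}g_{\varepsilon_j}(2^j\cdot).$$

The sum $S$ is finite and independent of $n$. By ergodicity of the doubling map, $G(\tau,\xi)\ge\operatorname{ess\,sup}S-C$ for almost every $\xi$.

By Theorem 2 and Lemma 2(c), there are $0<\delta'<\delta''$ and $\kappa>0$ with $\|K_\varepsilon\|_1\ge\kappa$ on $[\delta',\delta'']$. Let $E=\{j:\varepsilon_j\in[\delta',\delta'']\}$. As $\tau\to0$, we have $|E|\asymp1/|\tau|$ and $\min E\to\infty$. Also $\varepsilon_{j-i}/\varepsilon_j\to1$ for each fixed $i$.

Apply Lemma 3 to $S$, so that $d_j=Q\sum_{i\le j}\mathcal L^ig_{\varepsilon_{j-i}}$. Continuity in the threshold and the uniform decay of $\mathcal L^ig_\varepsilon$ give $\max_{j\in E}\|d_j-K_{\varepsilon_j}\|_1\to0$. With $\ell=\frac12$ and $|\tau|$ small, it follows that

$$\kappa|E|\le2(b+1)\operatorname{ess\,sup}S+C|E|2^{-b\gamma}.$$

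A sufficiently large fixed $b$ gives $\operatorname{ess\,sup}S\ge c/|\tau|$. ∎

For Theorem 4 we must exclude shifts that produce cancellation at all thresholds at once. This takes two further lemmas.

Normalize $\varphi(t)=\sum_{k=0}^Dc_k\varphi(2t-k)$, with $c_0c_D\ne0$ and support $[0,D]$. We use the following consequence of local linear independence of the translates of $\varphi$ ([LM–1991]; see also [HS–1999]).

**(LI)** *An element of $V_0$ which vanishes on a nondegenerate subinterval of a cell $[k,k+1]$, $k\in\mathbb Z$, vanishes on the whole cell.*

Let $\Delta_0$ be the leftmost cell of length $\frac12$ in the support of $\psi$. On it, $\psi$ is a nonzero multiple of a single function $\varphi(2\cdot-k_0)$.

**Lemma 4.** *Suppose that $\psi(\theta)=B\,\psi(2^a\theta+\alpha)$ on an open interval $\Theta\subset\Delta_0$, where $a\in\mathbb Z$ and $B,\alpha\in\mathbb R$. Then $\alpha$ is a dyadic rational.*

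*Proof.* Suppose not, and fix a nondegenerate compact interval $\Theta'\subset\Theta$. The restrictions of $V_n$ to a cell of length $2^{-n}$ have dimension at most $D$. Hence, for large $n$, some nontrivial combination

$$v=\sum_{k=0}^Da_k\psi(\cdot+k2^{-n})$$

vanishes on a cell inside $\Theta'$.

On $\Theta'$, the function $v$ agrees both with an element of $V_n$ and with a translate by $2^{-a}\alpha$ of an element of $V_n$. The two grids have no common point, so every point is interior to a cell of one of them. By (LI), a maximal interval on which $v$ vanishes cannot end inside $\Theta'$. Thus $v=0$ on $\Theta'$.

Rewrite this as a linear relation between the difference quotients of $\psi$ of orders $0,\dots,D$ and step $2^{-n}$, with a coefficient vector of norm one. Along a subsequence of $n$ we obtain a nontrivial constant-coefficient differential equation for $\psi$, in the sense of distributions. So $\varphi$ is real analytic on a subinterval of $(0,1)$.

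Local smoothness of a refinable function is known to be tied to its being a spline [HS–1999]; we include the short argument needed here. The space $\mathcal V$ of restrictions of $V_0$ to $[0,1]$ has dimension at most $D$. For a dyadic point $t_0$ of analyticity and all large $n$, it contains

$$\varphi(t_0+2^{-n}t)=\sum_ip_i2^{-ni}t^i .$$

By Vandermonde's determinant, at most $D$ of the $p_i$ are nonzero. So near $t_0$, $\varphi$ is a polynomial $P$, which is nonzero by (LI). Let $d$ be its degree. The space $\mathcal V$ contains $P(t_0+2^{-n}(t+k))$ for $0\le k\le d$ and large $n$, and hence all polynomials of degree at most $d$. By (LI), $\varphi=P$ on $[0,1]$.

The identity $\varphi(t)=c_0\varphi(2t)$ on $[0,\frac12]$ makes $P$ a monomial, and continuity gives $d\ge1$. Induction over the cells, using

$$c_0\varphi(t)=\varphi(t/2)-\sum_{k\ge1}c_k\varphi(t-k),$$

shows that $\varphi$ is a combination of the functions $(t-k)_+^d$. Being compactly supported, it is a finite combination of translates of the cardinal B-spline of degree $d$.

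Orthonormality now says that a product of two real trigonometric polynomials equals $1$. One factor is the autocorrelation symbol of the B-spline, which has degree $d\ge1$. This is impossible. ∎

**Lemma 5.** *Let $\psi$ have bounded variation. There are a bounded interval $\Theta$ and thresholds $\delta(\theta)$, $\theta\in\Theta$, such that every 1-periodic $u\in L_1$ satisfies*

$$\|Qu\|_1\le C\int_\Theta\|K_{\delta(\theta)}'*u\|_1\,d\theta .$$

*Here $K'_\delta$ is the distributional derivative, a finite measure on the circle.*

*Proof.* By Sard's theorem, choose a point inside $\Delta_0$ at which $|\Psi|$ takes a positive regular value. On a small interval $\Theta$ around it, put $\delta(\theta)=|\Psi(\theta)|$. The solutions of $|\Psi(t)|=\delta(\theta)$ form finitely many branches $t_1(\theta)=\theta,\ t_2(\theta),\dots,t_L(\theta)$, with nonvanishing $r$-Hölder derivatives.

By passing successively to subintervals, we may assume that each branch is of one of two kinds.

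1. It is affine, $t_l=2^{a_l}\theta+\alpha_l$, with $a_l\in\mathbb Z$. Differentiating $\Psi(\theta)=\pm\Psi(t_l(\theta))$ and using Lemma 4 shows that $\alpha_l$ is dyadic.
2. Its derivative avoids $\{2^a:a\in\mathbb Z\}$ on $\overline\Theta$.

Let $L_0\ge1$ be the number of branches of the first kind.

Put $\rho(\theta)=\delta(\theta)|\delta'(\theta)|$. The coefficient $\hat g_\delta(n)$ is the integral of $\Psi(t)\psi(t)e(-nt)$ over $\{|\Psi|\ge\delta\}$. Differentiating the endpoints gives

$$\frac d{d\theta}\hat g_{\delta(\theta)}(n)=\rho(\theta)\sum_l\operatorname{sgn}(t_l')\,e(-nt_l(\theta)).$$

Take $0\le w\in C_c^\infty(\Theta)$ with $\int w\rho=1$, and a large integer $I$. For odd $m$, the series $\hat K_\delta(m)=\sum_i\hat g_\delta(2^im)$ converges uniformly in $\delta$. Integrating by parts term by term, we get

$$
-\int\frac d{d\theta}\big[w(\theta)e(2^Im\theta)\big]\,\hat K_{\delta(\theta)}(m)\,d\theta
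=\sum_{i\ge0}\sum_l\operatorname{sgn}(t_l')\int w\rho\;e(-mp_{il})\,d\theta, \tag{8}
$$

where $p_{il}(\theta)=2^it_l(\theta)-2^I\theta$.

If $l$ is of the first kind and $i=I-a_l$, then $p_{il}$ is a constant integer for large $I$. These terms contribute exactly $L_0$.

For any other term put $R=2^{\max(i,I)}$. Then $|p_{il}'|\ge cR$. For large $|i-I|$ this holds because $|t_l'|$ is bounded above and below; for the finitely many other values of $i-I$ it follows from the choice of $\Theta$. Also $p_{il}'/R$ has uniformly bounded $r$-Hölder norm.

The image of $w\rho\,d\theta$ under $p_{il}/R$ therefore has a probability density $F$ whose Hölder norm and support length are uniformly bounded. Its image under $p_{il}$, taken modulo $1$, has density

$$\frac1R\sum_kF\Big(\frac{t+k}R\Big)=1+O(R^{-r}).$$

The constant $1$ has no odd frequencies. Hence the right side of (8) equals $L_0+\hat q(m)$, for a function $q$ with

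$$\|q\|_1\le C\sum_{i\ge0}2^{-r\max(i,I)}\le C(I+1)2^{-rI}.$$

Fix $I$ so that $\|q\|_1\le\frac12$. Since $K_\delta$ has only odd frequencies, (8) means that

$$L_0Qu+q*Qu=-\int_\Theta\Big[w'(\theta)\,K_{\delta(\theta)}*u+2^Iw(\theta)\,K'_{\delta(\theta)}*u\Big](\cdot+2^I\theta)\,d\theta .$$

The left side has norm at least $\frac12\|Qu\|_1$. On the right, $\|K_\delta*u\|_1\le\|K_\delta'*u\|_1$, because $K_\delta*u$ has mean zero. ∎

**Proof of Theorem 4.** Write $\Omega=\Omega_J(\mu)$. The integer $n$ in Lemma 1 is the same for all members of the swarm. Hence

$$\Omega=\sup_{\delta,\ \xi,\ n\le J}|(\mu*S_ng_\delta)(\xi)|+O(1). \tag{9}$$

We shall repeatedly absorb additive constants using $\Omega\ge1$.

(i) Let $\nu_j$ be the image of $\mu$ under $s\mapsto2^js\bmod1$. Let $\chi_\ell$ be the uniform probability density on the arc $[-\ell,0]$.

Apply Lemma 3 with $\gamma=1$ and $v_j=K_\delta*\nu_j$. Here $d_j=v_j$, and $S=\mu*S_JK_\delta\le C\Omega$ by (9). Moreover,

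$$d_j(\cdot+\ell)-d_j=\ell\,K_\delta'*\nu_j*\chi_\ell .$$

Put $\delta=\delta(\theta)$, integrate over $\Theta$ and use Lemma 5. This gives

$$\sum_{j<J}\|Q(\nu_j*\chi_\ell)\|_1\le C_1\Big(\frac{(b+1)\Omega}\ell+J2^{-b}\Big)\qquad(0<\ell\le1,\ b\in\mathbb N). \tag{10}$$

Choose $n$ with $2M\le2^n<4M$. The probability density $\nu_j*\chi_{2^{-n}}$ is supported on a set of measure at most $\frac12$. Its $L_1$ distance from $1$ is therefore at least $1$.

Comparison of Fourier coefficients shows that, for $\ell\le\frac12$,

$$\nu_j*\chi_\ell=Q(\nu_j*\chi_\ell)+(\nu_{j+1}*\chi_{2\ell})(2\,\cdot).$$

Iterating $n$ times, and using $\chi_1=1$, we get

$$1\le\sum_{i<n}\|Q(\nu_{j+i}*\chi_{2^{i-n}})\|_1 .$$

Sum over $0\le j<J-n$, and apply (10) with $\ell=2^{i-n}$ and $b=b_0+i$. For a sufficiently large constant $b_0$,

$$J-n\le C_1\sum_{i<n}\Big((b_0+i+1)2^{n-i}\Omega+J2^{-b_0-i}\Big)\le C_2M\Omega+\frac J2 .$$

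Since $n\le2M$ and $\Omega\ge1$, it follows that $J\le CM\Omega$. This proves (i).

(ii) For odd $M$, multiplication by $2^j$ permutes the points $i/M$ modulo $1$. By (3) and Lemma 2(c), level $j$ contributes at most $C(1/M+2^{j-J})$ to (9). Sum over $j<J$.

(iii) First let $s_i=i2^{-J}$ and $n=\lfloor\log_2(2^J/M)\rfloor$. Take the fixed activation $\zeta$ from (7). Since $g_\zeta$ is an average of functions $g_\varepsilon$, (9) gives $|\mu*S_ng_\zeta|\le C\Omega$. All shifts are at most $2^{-n}$ and $g_\zeta$ is Hölder, so $\mu*S_ng_\zeta=S_ng_\zeta+O(1)$. The proof of Theorem 1(iii) now gives $n\le C\Omega$.

Next let $M=2^a$ and $s_i=i/M$. Then

$$\mu*(S_Jg_\delta-S_ag_\delta)=(S_{J-a}g_\delta)(2^a\cdot).$$

Choosing a fixed $\delta$ with $\sigma(\eta_\delta)>0$ gives $J-a\le C\Omega$ in the same way. ∎

## 8 Concluding remarks

Both the Brownian law and its remedy rest on the identity $\int\eta(\Psi)\Psi'=0$. For a single network it removes the drift, so the typical overshoot has order $\sqrt J$ rather than $J$. For a swarm it turns the contribution of each level into a quadrature error. Equally spaced shifts with an odd denominator give a good quadrature rule at all levels at once, and Theorem 4 shows that no other shifts or nonnegative weights improve the order.

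Some cases are not covered. We have not decided whether the null set of thresholds excluded in Theorem 2(i) can be nonempty, or whether the limit assumption in Theorem 2(ii) is needed. Theorem 4 concerns hard thresholds and wavelets of bounded variation; for smooth activations or rougher wavelets the best dependence on $M$ may differ. Noisy data and edges in several variables are not treated.
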